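# On Exact Concentration Rates for Bayesian Identification with Generic Switched Feedback Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast a linear system with $n$ states and $m$ inputs can be identified by switching among $L\ge 1+m/n$ state-feedback gains, when the noise has a known strongly log-concave density with finite Fisher information. For every controllable system and almost all gains, cycling through the gains for $N$ rollouts of length $T$ gives an error of exact order $(N(T+\rho_r^{2T}))^{-1/2}$. Here $\rho_r$ is the $r$th largest per-step Floquet growth factor of the closed loop, and $r=\lceil (n+m)/L\rceil$. The posterior and its mode attain this rate, even from one rollout, and no estimator beats it in the local minimax sense. If the same gains are applied in any non-periodic, uniformly recurrent order, the information matrix has bounded condition number, and the rate is set by the total state energy. In an explicit example, this change of order reduces the optimal error from order $T^{-1/2}$ to $O(1.85^{-T})$.**

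## I. Introduction

A linear system $x_{t+1}=Ax_t+Bu_t+w_t$ cannot be identified under one fixed linear state feedback, but it can be identified by switching among several. Kim, Kim, and Yang [1] apply $L=\lceil 1+m/n\rceil$ random gains cyclically and compute a maximum a posteriori (MAP) estimate. They show that the curvature of the expected negative log-likelihood grows at least linearly in the horizon $T$. They deduce concentration as the number of rollouts $N$ tends to infinity, and they ask for single-trajectory bounds and for an understanding of which random gains are efficient.

The count $L\ge 1+m/n$ goes back to Söderström, Ljung, and Gustavsson [2]. The closest finite-time work is [3], where random gains are applied in long consecutive blocks and accuracy $\varepsilon$ is guaranteed after about $\varepsilon^{-2}$ steps. Random gains often destabilize the loop, however, and unstable loops can be learned much faster.

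For time-invariant autoregressions this effect is well understood [4]–[7]. Apart from inconsistency caused by repeated explosive roots [8], [9], least squares converges exponentially when all modes are explosive. A single stable mode brings the rate back to about $T^{-1/2}$. With sufficiently many rollouts, [10] gives upper bounds without stability assumptions, and [11] gives lower bounds in terms of the expected Gram matrix. To our knowledge, the order of growth of this matrix under switched feedback has not been determined.

In this paper we determine it for two classes of switching orders, under the noise assumptions of [1] and finite Fisher information.

*Cyclic order.* For a controllable system and almost all gains, the eigenvalues of the information matrix come in groups of $L$, one group per Floquet multiplier, starting from the largest (Theorem 1). The error is thus governed by the $\lceil (n+m)/L\rceil$th multiplier, which need not be the slowest. With the value of $L$ in [1], it is the smallest multiplier when $m=n$ and the median one when $m=1$. We also give the formula for uncontrollable systems under a spectral condition. Up to a polynomial factor, the lower bound on the error holds for all systems and gains.

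*Non-periodic orders.* The fastest mode can carry exponentially more energy than the cyclic order converts into accuracy. For a controllable system and almost all gains, this loss disappears under every non-periodic, uniformly recurrent order that uses all the gains (Theorem 2). Conversely, every periodic order of two gains suffers the loss in some dimension (Example 2).

In both cases the posterior attains the optimal rate for every $N\ge1$ (Theorem 3). The rates are sharp in $N$ and $T$. The constants depend on the system, the noise, the gains, and the order, and we do not estimate them.

The proof for the cyclic order combines the idea of eigenstructure assignment [12] with the principle that sufficiently many frequencies excite a controllable system (see [13], and [14] for periodic data). The proof for non-periodic orders constructs a finite word that is informative from every nonzero state. Related notions are universally regular controls for matrix products [15] and strongly dense free groups [16], but our argument uses neither theory.

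## II. Preliminaries

### A. Linear Systems under Switched Feedback

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Put $d=n+m$, $z_t=(x_t,u_t)$, $\Theta=[A\ \ B]^\top$, and $\theta=\mathrm{vec}(\Theta)$. The true parameter is $\theta_*$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

*Assumption 1:* The $w_t$ are i.i.d. with mean zero, covariance $W\succ0$, and known density $p_w=e^{-V}$. The function $V$ is twice differentiable on $\mathbb R^n$, with $\nabla^2V\succeq\underline m I_n$ for some $\underline m>0$, and $J:=\mathbb E|\nabla V(w_t)|^2<\infty$.

*Remark 1:* This is Assumption 1 of [1] together with finite Fisher information, which the Bernstein–von Mises step in [1] also requires.

Fix any $L$ with $Ln\ge d$ and gains $K=(K_1,\dots,K_L)$, $K_i\in\mathbb R^{m\times n}$. Let
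$$F_i=A+BK_i,\qquad Z_i=\begin{bmatrix}I_n\\K_i\end{bmatrix}.$$
"Almost every $K$" refers to Lebesgue measure, so it covers gains drawn from any joint density. The excitation condition of [1] is equivalent to
$$\textstyle\sum_{i=1}^L Z_iZ_i^\top\succ0. \tag{2}$$
It holds whenever $[K_2-K_1\ \cdots\ K_L-K_1]$ has rank $m$, hence for almost every $K$.

An *order* is a deterministic sequence $\omega=(\omega_t)_{t\ge1}$ in $\{1,\dots,L\}$, and the input is $u_t=K_{\omega_t}x_t$. Set $\Phi(t,s)=F_{\omega_{t-1}}\cdots F_{\omega_s}$, with $\Phi(s,s)=I_n$.

### B. Posterior and Information Matrix

We observe $N$ independent rollouts with the same gains and order. Under the prior $\mathcal N(0,\lambda^{-1}I_{dn})$, the posterior density is proportional to $e^{-\tilde U}$, where
$$\tilde U(\theta)=\frac\lambda2|\theta|^2+\sum_{\ell=1}^N\sum_{t=1}^{T-1}V\big(x^{(\ell)}_{t+1}-\Theta^\top z_t^{(\ell)}\big).$$
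The MAP estimator is $\tilde\theta=\arg\min\tilde U$. For one rollout, define
$$G_T=\sum_{t<T}z_tz_t^\top,\qquad \Gamma_T=\mathbb E G_T,\qquad S_T=\sum_{t<T}\mathbb E|x_t|^2 .$$
We call $\Gamma_T$ the information matrix and denote its eigenvalues by $\lambda_1(\Gamma_T)\ge\dots\ge\lambda_d(\Gamma_T)$. The matrix $P$ in [1] is $I_n\otimes\Gamma_T$.

To treat a single rollout we need the following property.

**(P)** For each $\delta>0$ there are $c>0$ and $T_0$ such that $\Pr(G_T\succeq c\Gamma_T)\ge1-\delta$ for all $T\ge T_0$.

Positive constants $c,C$ may depend on the system, gains, order, noise law, prior, and $\delta$. They never depend on $N$, $T$, or a test vector $v$. The symbol $\asymp$ denotes two-sided bounds with such constants for all large $T$. The symbol $O_P(1)$ denotes a sequence that is bounded in probability and does not involve $v$.

## III. Exact Rates of Identification

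We first find the growth of $\Gamma_T$ for the two classes of orders, and then convert it into matching error bounds.

### A. The Cyclic Order

Let $\omega_t\equiv t\pmod L$, and extend $K_t,F_t,Z_t$ periodically. The monodromy matrices $M_t=\Phi(t+L,t)$ share one characteristic polynomial. Its roots $\mu_1,\dots,\mu_n$, listed by decreasing modulus, are the *multipliers*. Put
$$\rho_j=|\mu_j|^{1/L},\qquad \kappa=\#\{j:\rho_j>1\},\qquad r=\lceil d/L\rceil\le n.$$
Since $M_{t+1}F_t=F_tM_t$, the spectral projections $\Pi_t$ of $M_t$ for any given set of multipliers are periodic and satisfy
$$\Pi_{t+1}F_t=F_t\Pi_t. \tag{3}$$

Let $\mathcal R$ be the reachable subspace, complexified when necessary, and let $n_c=\dim\mathcal R$. Every $F_i$ preserves $\mathcal R$ and induces the same map $\bar A$ on the quotient by $\mathcal R$. The eigenvalues of $\bar A^L$ are therefore multipliers for every $K$. We call them *fixed*.

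*Assumption 2:* The map $\bar A$ has no eigenvalue on the unit circle. Its eigenvalues outside the circle, listed with algebraic multiplicity, have distinct $L$th powers.

Every stabilizable pair satisfies this assumption, and unstabilizable pairs are allowed.

For $\alpha\in\mathbb C$, let $E(\alpha)=\{(x,u)\in\mathbb C^d:Ax+Bu=\alpha x\}$. Let $\mathcal S=\mathcal R\oplus\mathbb C^m$.

*Lemma 1:* For distinct $\alpha_1,\dots,\alpha_k$, there are vectors $\psi_i\in E(\alpha_i)\cap\mathcal S$ whose span has dimension $\min\{k,n_c+m\}$.

*Proof:* If $n_c=0$, then $E(\alpha)\cap\mathcal S=\mathcal S$ and the claim is clear. Otherwise restrict the system to $\mathcal R$. Heymann's lemma [17] states that feedback can make a controllable pair controllable from one input direction. Together with the controller canonical form, it gives an invertible change of variables $(x,u)\mapsto(P_1x,P_2(u-K_0x))$ under which the equation defining $E(\alpha)$ becomes
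$$\big(x(2),\dots,x(n_c),u(1)\big)+B'u'=\alpha x,\qquad u'=(u(2),\dots,u(m)).$$
For any $x(1)$ and $u'$, this can be solved successively for the other coordinates. The choice $x(1)=1$, $u'=0$ gives $(x,u(1))=(1,\alpha,\dots,\alpha^{n_c})$.

Use these Vandermonde vectors for the first $n_c+1$ values of $\alpha$. For the next $m-1$ values, let $u'$ run through a basis of $\mathbb C^{m-1}$. Stop earlier if the values are exhausted. The chosen vectors are independent. ■

For $\mu\neq0$, a *$\mu$-mode* is a complex sequence $z_t=(x_t,u_t)$ satisfying
$$x_{t+1}=Ax_t+Bu_t,\qquad z_{t+L}=\mu z_t .$$
The $\mu$-modes form a linear space that does not depend on $K$. If $\mu_j\ne0$ is a simple multiplier, then up to scale exactly one nonzero $\mu_j$-mode also satisfies $u_t=K_tx_t$. We denote it by $z^j_t=(x_t^j,u_t^j)$. Its state $x_t^j$ is an eigenvector of $M_t$.

A mode is a superposition of $L$ exponentials, one for each $L$th root of $\mu$. The next lemma shows that, for almost all gains, these exponentials supply as many directions as the system permits.

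*Lemma 2:* Under Assumption 2, almost every $K$ has the following properties.

1. No multiplier lies on the unit circle, and $\mu_1,\dots,\mu_\kappa$ are simple.
2. If $I\subseteq\{1,\dots,\kappa\}$ indexes exactly $p$ fixed multipliers, then
$$\dim\mathrm{span}\{z_s^j:j\in I,\ 1\le s\le L\}=D(I):=\min\{L|I|,\ n_c+m+p\}.$$

*Proof:* Let $M_c$ be the restriction of $M_1$ to $\mathcal R$. Consider three polynomials in $K$: the discriminant of the characteristic polynomial of $M_c$, its resultant with the characteristic polynomial of $\bar A^L$, and $\det(M_c\otimes M_c-I)$. Taking all gains equal and placing the poles shows that none vanishes identically. Let $\Omega$ be the open set of full measure where all three are nonzero. (If $n_c=0$, let $\Omega$ be the whole space.) A real matrix $M_c$ with an eigenvalue on the unit circle makes the third polynomial vanish. Hence 1) holds on $\Omega$.

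*Upper bound.* Modulo $\mathcal R$, the state $x^j_s$ lies in $\ker(\bar A^L-\mu_jI)$. This kernel is a line if $\mu_j$ is fixed and is zero otherwise. The dimension in 2) is therefore at most $n_c+m+p$. It is also at most $L|I|$.

*Modes in general position.* Fix $K^\circ\in\Omega$ and $I$. The $L|I|$ numbers $\alpha$ with $\alpha^L\in\{\mu_j:j\in I\}$ are distinct, and exactly $p$ of them are eigenvalues of $\bar A$.

For each of these $p$ numbers, choose $x$ whose class modulo $\mathcal R$ is a corresponding eigenvector. Then $(\alpha I-A)x\in\mathcal R$. By the Hautus test on $\mathcal R$, this vector equals $(A-\alpha I)x'+Bu$ for some $(x',u)\in\mathcal S$. Thus $\psi_\alpha=(x+x',u)\in E(\alpha)$, and these $p$ vectors are independent modulo $\mathcal S$.

Choose $\psi_\alpha$ for the remaining roots by Lemma 1. Together, the $\psi_\alpha$ span a space of dimension $p+\min\{L|I|-p,n_c+m\}=D(I)$. The sequence
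$$\hat z_t^j=\sum_{\alpha^L=\mu_j}\alpha^t\psi_\alpha$$
is a $\mu_j$-mode. Since Vandermonde matrices are invertible, the vectors $\hat z^j_s$ with $j\in I$ and $1\le s\le L$ have the same span as the $\psi_\alpha$.

*Realization by nearby gains.* Consider the $\mu_j$-modes $z^j+\eta\hat z^j$, $j\in I$. Some minor of size $D(I)$ formed from their first $L$ values is a polynomial in $\eta$ whose coefficient of $\eta^{D(I)}$ is nonzero. These values therefore have rank at least $D(I)$ for all small $\eta\ne0$.

Let the columns of $X_s^\eta$ and $U_s^\eta$ be the states and inputs of these modes at time $s$. The columns of $X_s^0$ are eigenvectors of $M_s$ for distinct eigenvalues, so $X_s^\eta$ has full column rank for small $\eta$. Using the pseudoinverse, define complex gains
$$K_s^\eta=K_s^\circ+(U_s^\eta-K_s^\circ X_s^\eta)(X_s^\eta)^\dagger .$$
Then $K_s^\eta X_s^\eta=U_s^\eta$, and $K^\eta\to K^\circ$ as $\eta\to0$. The perturbed modes are thus closed-loop modes for $K^\eta$, with unchanged multipliers.

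*Almost all real gains.* On a small complex ball around $K^\circ$, the multipliers outside the unit circle remain simple, remain $\kappa$ in number, and stay in disjoint discs. They and their modes can be chosen holomorphically in $K$, and the same branches are fixed throughout the ball.

The preceding step shows that some minor of size $D(I)$ formed from these modes is not identically zero on the ball. Its restriction to the real ball is then a nonzero real-analytic function, whose zero set is null. There are finitely many sets $I$, and countably many such balls cover $\Omega$. ■

We next show that the noise-free modes describe the Gram matrix of a noisy rollout. The argument adapts the classical splitting into explosive and stable parts [4], [5]. Scale the modes so that conjugate multipliers have conjugate modes, and put
$$R_j=\sum_{s=1}^Lz_s^j(z_s^j)^*,\qquad Q_T=TI_d+\sum_{j\le\kappa}\rho_j^{2T}R_j .$$
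The matrix $Q_T$ is real and symmetric.

*Lemma 3:* Suppose that Assumption 1, condition (2), and property 1) of Lemma 2 hold. Then $cQ_T\preceq\Gamma_T\preceq CQ_T$ for large $T$, and (P) holds.

*Proof:* Let $\Pi_t$ be the spectral projection for the multipliers inside the unit circle. Define linear functionals $a_t^j$ by
$$x=\sum_{j\le\kappa}a_t^j(x)\,x_t^j+\Pi_tx. \tag{4}$$
They satisfy $a_{t+1}^jF_t=a_t^j$ and $a^j_{t+L}=\mu_j^{-1}a_t^j$. Consequently,
$$\zeta_t^j:=a_t^j(x_t)=\sum_{s<t}a_{s+1}^j(w_s)$$
converges in $L^2$ to a limit $\zeta^j$, with $\mathbb E|\zeta_t^j-\zeta^j|^2\le C\rho_j^{-2t}$. The limit is a nonzero linear function of $w_1$ plus an independent variable. Hence $\zeta^j\ne0$ almost surely.

By (3), $y_t=\Pi_tx_t$ obeys a stable recursion and is bounded in $L^2$. Therefore
$$z_t=\sum_{j\le\kappa}\zeta_t^jz_t^j+Z_ty_t=\sum_{j\le\kappa}\zeta^jz_t^j+e_t,\qquad\sup_t\mathbb E|e_t|^2<\infty. \tag{5}$$
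For $v\in\mathbb R^d$, write $\Psi(v)=\sum_{j\le\kappa}\rho_j^{2T}v^\top R_jv$. Then
$$|v^\top z_t^j|^2\le\rho_j^{2(t-T)}\Psi(v). \tag{6}$$
Squaring (5) and summing over $t<T$ gives $\Gamma_T\preceq CQ_T$.

*Explosive part.* Suppose $\kappa\ge1$. For $T-\kappa L\le t<T-(\kappa-1)L$, equation (5) gives
$$\sum_{j\le\kappa}\mu_j^k\,\zeta^jv^\top z_t^j=v^\top z_{t+kL}-v^\top e_{t+kL},\qquad 0\le k<\kappa .$$
Invert this Vandermonde system and sum the squares over the $L$ values of $t$. We obtain
$$\min_j|\zeta^j|^2\,\Psi(v)\le C\Big(v^\top G_Tv+|v|^2\sum_{t=T-\kappa L}^{T-1}|e_t|^2\Big).$$
Thus
$$\Psi(v)\le O_P(1)\big(v^\top G_Tv+|v|^2\big), \tag{7}$$
which is trivially true when $\kappa=0$.

*Stable part.* For each $s\le L$, the sequence $(y_{s+kL})_k$ is a stable autoregression on the range of $\Pi_s$. Its innovations are i.i.d. with covariance at least $\Pi_sW\Pi_s^\top$. By the ergodic theorem, its sample covariance converges to a matrix that is positive definite on that range. With probability tending to one, for all $v$,
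$$T\sum_{s=1}^L|\Pi_s^\top Z_s^\top v|^2\le C\sum_{t<T}|v^\top Z_ty_t|^2\le Cv^\top G_Tv+O_P(1)\Psi(v). \tag{8}$$
The second inequality uses (5), (6), and the bounded expectation of $\sum_{t<T}\rho_j^{2(t-T)}|\zeta_t^j|^2$.

By (2) and (4),
$$|v|^2\le C\sum_{s=1}^L|Z_s^\top v|^2\le C\sum_{s=1}^L|\Pi_s^\top Z_s^\top v|^2+C\sum_{j\le\kappa}v^\top R_jv .$$
Multiply by $T$, and use (7), (8), and $T\le C\rho_j^{2T}$ for $j\le\kappa$. With probability tending to one,
$$v^\top Q_Tv\le O_P(1)\big(v^\top G_Tv+|v|^2\big)\quad\text{for all }v.$$
Since $|v|^2\le v^\top Q_Tv/T$, the last term can be absorbed. Hence $\Pr(G_T\succeq cQ_T)\ge1-\delta$ for large $T$. This proves (P), and taking $\delta=1/2$ gives the lower bound on $\Gamma_T$. ■

*Theorem 1:* Consider the cyclic order under Assumption 1.

1. For every $(A,B)$ and every $K$, we have $\lambda_{\min}(\Gamma_T)\le CT$ if $\rho_r<1$, and $\lambda_{\min}(\Gamma_T)\le CT^{2n}\rho_r^{2T}$ otherwise.

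2. Under Assumption 2, the following hold for almost every $K$. Property (P) is satisfied. Let $p_j$ count the fixed multipliers among $\mu_1,\dots,\mu_j$, and put $D_j=\min\{Lj,n_c+m+p_j\}$, with $D_0=0$. Then
$$\lambda_i(\Gamma_T)\asymp\begin{cases}\rho_j^{2T},&D_{j-1}<i\le D_j,\ j\le\kappa,\\ T,&i>D_\kappa.\end{cases} \tag{9}$$
In particular,
$$\lambda_{\min}(\Gamma_T)\asymp T+\rho_*^{2T},\qquad\rho_*=\min\{\rho_r,\nu\}, \tag{10}$$
where $\nu$ is the smallest modulus of an eigenvalue of $\bar A$. If $(A,B)$ is controllable, we set $\nu=\infty$, and (9) reads
$$\lambda_i(\Gamma_T)\asymp T+\rho_{\lceil i/L\rceil}^{2T},\qquad i=1,\dots,d .$$

*Proof:* For 1), let $\Pi_t$ be the real spectral projection for the multipliers of modulus at most $|\mu_r|$. Then $I-\Pi_t$ has rank at most $r-1$. Since $L(r-1)<d$, there is a real unit vector $v$ with $v^\top Z_s(I-\Pi_s)=0$ for all $s$. By (3),
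$$v^\top z_t=v^\top Z_t\sum_{s<t}\Phi(t,s+1)\Pi_{s+1}w_s .$$
The norm of $\Phi(s+k,s)\Pi_s$ decays geometrically in $k$ if $\rho_r<1$. Otherwise it is at most $C(k+1)^{n-1}\rho_r^k$. Summing the variances bounds $v^\top\Gamma_Tv$ as claimed.

For 2), Lemma 3 gives (P) and allows us to replace $\Gamma_T$ by $Q_T$. By Lemma 2, $R_1+\dots+R_j$ has rank $D_j$ for $j\le\kappa$. Let $D_{j-1}<i\le D_j$. The inequality $Q_T\succeq\rho_j^{2T}(R_1+\dots+R_j)$ gives $\lambda_i(Q_T)\ge c\rho_j^{2T}$. On the other hand, $Q_T$ is a matrix of rank $D_{j-1}$ plus a matrix of norm at most $C\rho_j^{2T}$. Weyl's inequality gives the matching upper bound. For $i>D_\kappa$ we have $\lambda_i(Q_T)=T$. This proves (9).

Finally, $D_j=d$ exactly when $j\ge r$ and $p_j=n-n_c$. The first such $j$ satisfies $\rho_j=\rho_*$, which gives (10). ■

### B. Non-Periodic Orders

An order is *uniformly recurrent* if every finite word that occurs in it occurs infinitely often, with bounded gaps. It is *non-periodic* if it is not of the form $ggg\cdots$ for a finite word $g$.

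*Assumption 3:* The order $\omega$ is uniformly recurrent and non-periodic, and it uses all $L$ gains.

*Remark 2:* For $L=2$, the Thue–Morse sequence $1221\,2112\cdots$ and all Sturmian sequences qualify [18]. For general $L$, replace the two letters of the Thue–Morse sequence by $12\cdots L$ and $L\cdots21$. Like the cyclic order, this order uses each gain once in each successive block of $L$ steps.

For a word $g=g_1\cdots g_k$, write $F_g=F_{g_k}\cdots F_{g_1}$.

*Lemma 4:* Let $(A,B)$ be controllable. For almost every $K$, all $F_i$ are invertible, and for any two distinct words $g,h$ of equal length, $F_g$ and $F_h$ generate $\mathbb R^{n\times n}$ as an algebra with identity.

*Proof:* By pole placement, $\det F_i$ is a nonzero polynomial in $K_i$.

There are countably many pairs of words, so fix distinct $g,h$ of length $k$. It suffices to prove generation for one $K$. Indeed, some $n^2$ monomials in $F_g,F_h$ are then linearly independent at that $K$, and the corresponding determinant is a nonzero polynomial in $K$.

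Choose $K_0$ and a basis such that $F=A+BK_0=\mathrm{diag}(2,2^2,\dots,2^n)$. By controllability, no row of $B$ is zero in this basis. We can therefore choose $H$ so that every entry of $BH$ is nonzero. Choose a letter $i$ for which
$$\pi(s)=\sum_{t=1}^k\big(\mathbf 1\{g_t=i\}-\mathbf 1\{h_t=i\}\big)s^{t-1}$$
is not the zero polynomial. Set $K_i=K_0+\eta H$, and set all other gains equal to $K_0$. As $\eta\to0$,
$$F_g\to F^k,\qquad \frac{F_g-F_h}{\eta}\to Y,\qquad Y_{ab}=(BH)_{ab}\,2^{a(k-1)}\pi(2^{b-a}).$$
The coefficients of $\pi$ lie in $\{0,\pm1\}$, so its only possible rational roots are $0$ and $\pm1$. Thus every off-diagonal entry of $Y$ is nonzero.

Polynomials in $F^k$ give all diagonal matrices. Multiplying $Y$ by these on both sides gives all off-diagonal matrix units. Hence $F^k$ and $Y$ generate $\mathbb R^{n\times n}$. Generation is an open condition, so $F_g$ and $(F_g-F_h)/\eta$ also generate it for small $\eta\neq0$. ■

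*Lemma 5:* Let $K$ satisfy (2) and the conclusions of Lemma 4. Under Assumption 3, there are $q\in\mathbb N$ and $c>0$ such that
$$\sum_{t=1}^q|v^\top Z_{\omega_t}\Phi(t,1)x|^2\ge c|v|^2|x|^2\qquad\text{for all }v\in\mathbb R^d,\ x\in\mathbb R^n. \tag{11}$$

*Proof:* For each letter $i$, let
$$\mathcal V_i=\mathrm{span}\{\Phi(t,1):\omega_t=i\}\subseteq\mathbb R^{n\times n}.$$
Choose $q$ so that the times $t\le q$ already span each $\mathcal V_i$.

Call a prefix $g=\omega_1\cdots\omega_a$, $a\ge1$, a *return* if $\omega_{a+t}=\omega_t$ for $1\le t\le q$. For such a prefix, $\Phi(t,1)F_g=\Phi(a+t,1)$ for $t\le q$. Hence $\mathcal V_iF_g\subseteq\mathcal V_i$ for every $i$.

By recurrence, there are arbitrarily long returns. Fix one, $g$. Since $\omega\ne ggg\cdots$, some return $h$ is not a prefix of $ggg\cdots$. If $g$ and $h$ have lengths $a$ and $b$, then $g^b$ and $h^a$ are distinct words of equal length. By Lemma 4, $F_g^b$ and $F_h^a$ generate $\mathbb R^{n\times n}$.

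It follows that $\mathcal V_i$ is invariant under right multiplication by every matrix. It contains an invertible matrix, so $\mathcal V_i=\mathbb R^{n\times n}$.

Suppose the left side of (11) vanishes for some $x\ne0$. Then $v^\top Z_iXx=0$ for every $i$ and every matrix $X$. Thus $Z_i^\top v=0$ for all $i$, and $v=0$ by (2). Compactness of the unit spheres gives (11). ■

We also use the inequality of Carbery and Wright [19, Theorem 8] in the following form. If $\varphi$ is a nonnegative polynomial of degree at most two in a log-concave random vector, and $\mathbb E\varphi>0$, then
$$\Pr(\varphi\le\eta\,\mathbb E\varphi)\le C_0\sqrt\eta,\qquad\eta>0, \tag{12}$$
where $C_0$ is an absolute constant.

*Theorem 2:* Let $(A,B)$ be controllable and let Assumption 1 hold. For almost every $K$, simultaneously for all orders satisfying Assumption 3, property (P) holds and
$$\lambda_{\min}(\Gamma_T)\asymp\lambda_{\max}(\Gamma_T)\asymp S_T .$$

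*Proof:* Take $K$ as in Lemma 5. We have $\Gamma_T\preceq CS_TI_d$ and $S_T\ge(T-2)\,\mathrm{tr}\,W$. It therefore suffices to show that
$$\Pr\big(\lambda_{\min}(G_T)\ge cS_T\big)\ge1-\delta\quad\text{for large }T. \tag{13}$$

Let $\mathcal O$ be the set of times $\tau\le T-q$ at which an occurrence of $\omega_1\cdots\omega_q$ begins. For $\tau\in\mathcal O$ and $1\le t\le q$,
$$|z_{\tau+t-1}-Z_{\omega_t}\Phi(t,1)x_\tau|\le C\sum_{s=\tau}^{\tau+q-1}|w_s| .$$
By (11), every unit vector $v$ satisfies
$$\sum_{t=\tau}^{\tau+q-1}|v^\top z_t|^2\ge c|x_\tau|^2-C\sum_{s=\tau}^{\tau+q-1}|w_s|^2 .$$
Each time belongs to at most $q$ of these windows. Moreover, $1\in\mathcal O$, and uniform recurrence gives, for each $t<T$, some $\tau\in\mathcal O$ with $0\le t-\tau\le C$. For this $\tau$ we have $|x_t|^2\le C(|x_\tau|^2+\sum_{s=\tau}^{t-1}|w_s|^2)$. Summing yields
$$\lambda_{\min}(G_T)\ge c\sum_{t<T}|x_t|^2-C\sum_{t<T}|w_t|^2 .$$
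The first sum is a quadratic form in the log-concave vector $(w_1,\dots,w_{T-1})$. By (12) and Markov's inequality, with probability at least $1-\delta/2$,
$$\lambda_{\min}(G_T)\ge c_1S_T-C_1T. \tag{14}$$

For a second bound, write $z_{t+1}=f_t+b_t$, where $f_t=Z_{\omega_{t+1}}F_{\omega_t}x_t$ and $b_t=Z_{\omega_{t+1}}w_t$. Dropping the terms $f_tf_t^\top$ gives
$$G_T\succeq\sum_{t\le T-2}\mathbb E[b_tb_t^\top]+\sum_{t\le T-2}\big(b_tb_t^\top-\mathbb E[b_tb_t^\top]+f_tb_t^\top+b_tf_t^\top\big).$$
Every letter occurs with bounded gaps, so by (2) the first sum is at least $c_2TI_d$ for large $T$. The second sum consists of martingale differences. Log-concave laws have finite fourth moments, so its second moment is at most $C(T+S_T)\le C'S_T$. With probability at least $1-\delta/2$,
$$\lambda_{\min}(G_T)\ge c_2T-C_2\sqrt{S_T}. \tag{15}$$
Add $C_1/c_2$ times (15) to (14). The terms linear in $T$ cancel, and (13) follows because $S_T\to\infty$. ■

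### C. Concentration and the Matching Lower Bound

*Theorem 3:* Suppose that Assumption 1 holds.

1. There is $c_0>0$, depending only on $J$, with the following property. Take any system, gains, order, $N$, and $T$, and any $\varepsilon>0$ with $N\lambda_{\min}(\Gamma_T)\varepsilon^2\le1$. Then there is $\theta'$ with $|\theta'-\theta_*|=2c_0\varepsilon$ such that every estimator $\hat\theta$ satisfies
$$\max_{\vartheta\in\{\theta_*,\theta'\}}\Pr\nolimits_\vartheta\big(|\hat\theta-\vartheta|\ge c_0\varepsilon\big)\ge\tfrac13 .$$

2. Let $\varepsilon_{N,T}=(N\lambda_{\min}(\Gamma_T))^{-1/2}$. In the settings of Theorem 1, part 2), and Theorem 2, respectively, almost every $K$ satisfies
$$\varepsilon_{N,T}\asymp\frac1{\sqrt{N(T+\rho_*^{2T})}}\qquad\text{and}\qquad\varepsilon_{N,T}\asymp\frac1{\sqrt{NS_T}} .$$
In either setting, for each $\delta>0$ there are $C$ and $T_0$ such that, for all $N\ge1$ and $T\ge T_0$,
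$$\Pr\big(|\tilde\theta-\theta_*|+|\theta-\theta_*|>C\varepsilon_{N,T}\big)\le\delta,$$
where $\theta$ is a draw from the posterior.

*Proof:* For 1), we use Le Cam's two-point method. Let $v$ be a unit eigenvector for $\lambda_{\min}(\Gamma_T)$, and let $e\in\mathbb R^n$ be a unit vector. Put $\Theta'=\Theta_*+2c_0\varepsilon ve^\top$.

List the transitions of all rollouts in one sequence indexed by $k$, and set $h_k=(\Theta'-\Theta_*)^\top z_k$. Under $\theta_*$ we have $\sum_k\mathbb E|h_k|^2\le4c_0^2$. The likelihood ratio is
$$\Lambda=\prod_k(1+\xi_k)^2,\qquad\xi_k=\sqrt{p_w(w_k-h_k)/p_w(w_k)}-1 .$$
Integration along a segment and the Cauchy–Schwarz inequality give
$$\mathcal H(h):=\int\Big(\sqrt{p_w(w-h)}-\sqrt{p_w(w)}\Big)^2\mathrm dw\le|h|^2\int|\nabla\sqrt{p_w}|^2=\frac{J|h|^2}4 .$$
Given the past, $\xi_k$ has second moment $\mathcal H(h_k)$ and mean $-\mathcal H(h_k)/2$. Hence
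$$\mathbb E\sum_k\xi_k^2\le c_0^2J,\qquad\mathbb E\Big|\sum_k\xi_k\Big|\le c_0\sqrt J+\frac{c_0^2J}2 .$$
Choose $c_0$ so that, with probability at least $0.9$, both sums have absolute value at most $0.02$. On that event, the inequality $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$ gives $\Lambda\ge0.9$. Thus $\mathbb E\min\{1,\Lambda\}\ge0.81$.

The open balls of radius $c_0\varepsilon$ around $\theta_*$ and $\theta'$ are disjoint. The two error probabilities therefore sum to at least $0.81$, which proves 1).

For 2), the orders of $\varepsilon_{N,T}$ come from Theorems 1 and 2. By (P) and Markov's inequality, with probability at least $1-2\delta$, at least half the rollouts satisfy $G_T^{(\ell)}\succeq c\Gamma_T$. Define
$$|\Delta|_\Gamma^2=N\,\mathrm{tr}(\Delta^\top\Gamma_T\Delta)\ge|\Delta|^2/\varepsilon_{N,T}^2.$$
On that event, strong convexity of $V$ gives
$$\langle\nabla\tilde U(\Theta_1)-\nabla\tilde U(\Theta_2),\Theta_1-\Theta_2\rangle\ge c'|\Theta_1-\Theta_2|_\Gamma^2 \tag{16}$$
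for all $\Theta_1,\Theta_2$, with $c'=c\underline m/2$.

We have $\nabla\tilde U(\Theta_*)=\lambda\Theta_*-\Xi$, where $\Xi=\sum_kz_k\nabla V(w_k)^\top$. Since $J<\infty$, the gradient $\nabla p_w$ is integrable, and so $\mathbb E\nabla V(w_k)=0$. Orthogonality of martingale differences gives
$$\mathbb E|(N\Gamma_T)^{-1/2}\Xi|^2=dJ .$$
Applying (16) to $\tilde\Theta$ and $\Theta_*$ yields
$$c'|\tilde\Theta-\Theta_*|_\Gamma\le|(N\Gamma_T)^{-1/2}\Xi|+\lambda|\theta_*|\varepsilon_{N,T}.$$
For large $T$, the right side is at most $C$ outside an event of probability $\delta$.

Finally, integration by parts along rays from $\tilde\theta$ shows that $\langle\nabla\tilde U(\theta),\theta-\tilde\theta\rangle$ has posterior mean $dn$. Whenever (16) holds, the posterior mean of $|\Theta-\tilde\Theta|_\Gamma^2$ is therefore at most $dn/c'$. Markov's inequality gives the claimed bound with total failure probability at most $4\delta$. Replace $\delta$ by $\delta/4$. ■

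## IV. Examples

The following examples isolate the effect of the number of gains and of their order. The noise is any law satisfying Assumption 1.

*Example 1 (Number of gains):* Let $(A,B)$ be controllable, and suppose that $A$ has $k$ eigenvalues outside the unit circle and $n-k$ inside. As $K\to0$, the factors $\rho_j$ tend to the moduli of these eigenvalues. For almost all sufficiently small gains, the cyclic order therefore gives an exponentially small error if
$$kL\ge n+m,$$
and an error of exact order $(NT)^{-1/2}$ otherwise. With one unstable eigenvalue, exponential accuracy requires $n+m$ small gains, although $\lceil1+m/n\rceil$ suffice for identifiability.

For instance, take $A=\mathrm{diag}(3,2,\frac12)$, $B=(1,1,1)^\top$, and $L=2$. Then $r=2$. One rollout determines all twelve parameters at the exact rate $\rho_2^{-T}$, with $\rho_2$ close to $2$, even though the closed loop retains a stable mode.

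By comparison, the baseline in [1] uses independent standard Gaussian inputs, for which $\lambda_{\min}(\Gamma_T)\le T$. The proof of Theorem 3, part 1), applies to those inputs unchanged and rules out any rate faster than $(NT)^{-1/2}$.

*Example 2 (Order of gains):* Let $n=m\ge2$, and take
$$A=\mathrm{diag}\big(2,\tfrac12,\dots,\tfrac12\big),\qquad B=I_n,\qquad\|K_1\|,\|K_2\|\le0.1 .$$
Write $x=(x(1),x')$. On the cone $|x'|\le|x(1)|$, we have $|K_ix|\le0.15|x(1)|$. The first coordinate of $F_ix$ then has modulus at least $1.85|x(1)|$, and the remaining coordinates have norm at most $0.65|x(1)|$. The cone is thus invariant, and every product of $k$ closed-loop matrices has norm at least $1.85^k$. For every order,
$$S_T\ge c\,1.85^{2T}.$$

An order of period $L'$, with $2\le L'<2n$, is the cyclic order for a list of $L'$ gains with repetitions. For this list, $r\ge2$ and $\rho_1\ge1.85$. The two largest singular values of each $F_i$ are at most $2.1$ and $0.6$. Taking second exterior powers gives $\rho_1\rho_2\le1.26$, so $\rho_r\le\rho_2<0.7$. Theorems 1–3 now give the following.

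- Under strict alternation, or any order of period less than $2n$, no estimator beats $(NT)^{-1/2}$ in the sense of Theorem 3, part 1). This holds for all gains in the stated range.
- Under the Thue–Morse order, for almost all such gains, the MAP estimator and the posterior concentrate within $O(N^{-1/2}1.85^{-T})$ of $\theta_*$.

Since $n$ is arbitrary, the first statement covers every periodic order of two gains. Hence a uniformly recurrent order of two gains satisfies the conclusion of Theorem 2 in all dimensions $m\le n$ if and only if it is non-periodic.

## V. Conclusions

For controllable systems and almost all gains, the linear growth bound of [1] can be improved to $T+\rho_{\lceil(n+m)/L\rceil}^{2T}$ and no further. Under Assumption 1, the posterior attains the corresponding optimal error from any number of rollouts. Any gap between this information and the state energy comes from the periodic order, since every order satisfying Assumption 3 closes it.

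Three questions remain: the exact rate for general periodic words with repeated letters, the rate when uncontrollable modes violate Assumption 2, and the dependence of the constants on the dimension.

## References

[1] Y. Kim, G. Kim, and I. Yang, "On concentration bounds for Bayesian identification of linear non-Gaussian systems," in *Proc. IEEE Conf. Decis. Control*, 2023.

[2] T. Söderström, L. Ljung, and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Trans. Autom. Control*, vol. 21, no. 6, pp. 837–840, 1976.

[3] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "Finite-time adaptive stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 64, no. 8, pp. 3498–3505, 2019.

[4] T. W. Anderson, "On asymptotic distributions of estimates of parameters of stochastic difference equations," *Ann. Math. Statist.*, vol. 30, pp. 676–687, 1959.

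[5] T. L. Lai and C. Z. Wei, "Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters," *J. Multivariate Anal.*, vol. 13, no. 1, pp. 1–23, 1983.

[6] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "Finite time identification in unstable linear systems," *Automatica*, vol. 96, pp. 342–353, 2018.

[7] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," in *ICML*, 2019, pp. 5610–5618.

[8] B. Nielsen, "Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination," working paper, University of Oxford, 2008.

[9] P. C. B. Phillips and T. Magdalinos, "Inconsistent VAR regression with common explosive roots," *Econometric Theory*, vol. 29, no. 4, pp. 808–837, 2013.

[10] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," *arXiv:2203.17193*, 2022.

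[11] Y. Jedra and A. Proutiere, "Sample complexity lower bounds for linear system identification," in *Proc. IEEE Conf. Decis. Control*, 2019, pp. 2676–2681.

[12] B. C. Moore, "On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment," *IEEE Trans. Autom. Control*, vol. 21, no. 5, pp. 689–692, 1976.

[13] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

[14] "A periodic fundamental lemma and exact input reconstruction," *arXiv:2612.18256*, 2026.

[15] J. Bochi and N. Gourmelon, "Universal regular control for generic semilinear systems," *Math. Control Signals Syst.*, vol. 26, pp. 481–518, 2014.

[16] E. Breuillard, B. Green, R. Guralnick, and T. Tao, "Strongly dense free subgroups of semisimple algebraic groups," *Israel J. Math.*, vol. 192, pp. 347–379, 2012.

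[17] M. Heymann, "Comments 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, vol. 13, no. 6, pp. 748–749, 1968.

[18] J.-P. Allouche and J. Shallit, *Automatic Sequences*. Cambridge University Press, 2003.

[19] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, no. 3, pp. 233–248, 2001.
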